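# Sharp aspect-ratio limits of block Schur complement preconditioning for linear poroelasticity with Bernardi–Raugel elements on three-dimensional Kuhn grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Wang showed that block preconditioners for the Bernardi–Raugel/weak Galerkin discretization of poroelasticity are robust in the mesh size and the Lamé constant $\lambda$ on quasi-uniform meshes. We prove that in three dimensions quasi-uniformity cannot be replaced by the maximum angle condition, or even by nonobtuseness. On the Kuhn triangulation of the unit cube with spacings $1/2\ge h_1\ge h_2\ge h_3$ and Dirichlet conditions, the Bernardi–Raugel inf-sup constant is comparable, with absolute constants, to
$$\beta_*=\min\{h_3/h_2,\ \sqrt{h_3/h_1}\}.$$
When the aspect ratios and physical parameters are fixed, $\delta=\beta_*^2+2\mu/\lambda$ is small, and the grid is sufficiently fine, the worst-case number of MINRES and GMRES iterations is of exact order $\delta^{-1/2}\log(1/\mathrm{tol})$. This holds for pure Dirichlet and mixed boundary conditions. The upper bound assumes a storage coefficient bounded away from zero. The lower bound persists under any bounded regularization whose rank is a vanishing fraction of the number of elements. We also show that the scheme itself locks when $h_1=h_2$ and $h_3\le h_1^2$, and that the instability occurs on unstructured extruded meshes.

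**Keywords:** Poroelasticity, Schur complement preconditioning, Bernardi–Raugel elements, Anisotropic meshes, Inf-sup constant, Locking

**Mathematics Subject Classification (2020):** 65N30, 65N12, 65F08, 65F10, 74F10

## 1 Introduction

This paper concerns block preconditioned Krylov solvers for the linear poroelasticity system
$$
\begin{cases}
-\nabla\cdot\big(2\mu\,\varepsilon(\mathbf u)+\lambda(\nabla\cdot\mathbf u)\mathbf I\big)+\alpha\nabla p=\mathbf f,\\
\partial_t(\alpha\nabla\cdot\mathbf u+c_0p)-\nabla\cdot(\kappa\nabla p)=s
\end{cases}\tag{1.1}
$$
in a polyhedron $\Omega\subset\mathbb R^3$. Here $\mathbf u$ is the displacement, $\varepsilon(\mathbf u)$ its symmetric gradient, and $p$ the fluid pressure. The coefficients $\mu,\lambda,\alpha,c_0,\kappa$ are positive constants. The solid is clamped on $\Gamma_{uD}$ and traction-free on the rest $\Gamma_{uN}$ of the boundary. The pressure satisfies homogeneous Dirichlet or no-flux conditions. Following [10], we speak of the *pure DBC scenario* if $\Gamma_{uN}$ is empty, and of the *mixed BC scenario* otherwise.

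Huang and Wang [10] discretize (1.1) with Bernardi–Raugel (BR) elements [6] for $\mathbf u$ and lowest-order weak Galerkin (WG) elements for $p$. They show that preconditioned MINRES and GMRES converge at rates independent of the mesh size and of $\lambda$, after a rank-one regularization in the pure DBC scenario. Their analysis assumes a quasi-uniform mesh. Their motivating application, the spinal cord, is a long cylinder, for which stretched elements are natural in three dimensions. We ask how far the mesh assumption can be relaxed.

Earlier work gives reasons for optimism. Apel and Nicaise [3] proved that the BR pair is inf-sup stable, independently of the aspect ratio, on a large class of two-dimensional anisotropic meshes, and Kempf [11] used this for pressure-robust schemes. Barrenechea and Wachtel [5] obtained two-dimensional results for Taylor–Hood elements. For $hp$ pairs, Ainsworth and Coggins [1] traced the loss of stability to corner patches. The nonconforming Crouzeix–Raviart pair is stable on all simplicial meshes; see [4] and the overview in [2], where the BR pair is listed only for two dimensions. We are not aware of a previous analysis of its stability on anisotropic tetrahedral meshes.

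We show that three dimensions are different. Our main results concern Kuhn grids of the unit cube with uniform spacings $h_1\ge h_2\ge h_3$. These grids have no obtuse angles, no grading and no corner patches. Set
$$
\ell=\max\{h_2,\sqrt{h_1h_3}\},\qquad
\beta_*=\frac{h_3}{\ell}=\min\Big\{\frac{h_3}{h_2},\sqrt{\frac{h_3}{h_1}}\Big\},\qquad
\epsilon=\frac{2\mu}{\lambda},\qquad \delta=\beta_*^2+\epsilon .
\tag{1.2}
$$

1. In the pure DBC scenario, the inf-sup constant is comparable to $\beta_*$ on every such grid (Proposition 3.1). It is therefore bounded below on a family of Kuhn grids if and only if the family is quasi-uniform.
2. Fix the aspect ratios and the physical parameters, with $\delta$ small. On sufficiently fine grids, the solvers of [10] need a number of iterations of order $\delta^{-1/2}\log(1/\mathrm{tol})$ for the worst initial residual (Propositions 4.1, 4.2 and 5.1). The constant in the upper bound depends on a lower bound for $2\mu c_0/\alpha^2$.
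3. In the pure DBC scenario with $h_1=h_2=h$, $h_3\le h^2$, fixed $\mu,\alpha,c_0$ and $\lambda\ge2\mu h^{-2}$, the scheme fails to converge to a smooth solution that does not depend on $\lambda$ (Proposition 6.1).
4. Both terms in $\beta_*$ have counterparts, as upper bounds, on extruded meshes with unstructured cross-sections (Proposition 6.2).

The cause is that three-dimensional BR functions are linear along every edge. If such a function is constant along one side of a mesh rectangle, it is linear on the whole rectangle. The face bubbles therefore stabilize only at the smallest mesh scale.

Several of our tools are classical: spurious modes of the $P_1$–$P_0$ pair [7], Verfürth's trick [13], Fourier analysis on periodic grids, saddle point eigenvalue estimates in the style of Silvester and Wathen [12], and Greenbaum's construction of worst-case residuals [9].

Section 2 describes the discretization and Section 3 determines the inf-sup constant. Sections 4 and 5 treat MINRES and GMRES in the two boundary scenarios. Section 6 contains the locking example and the extruded meshes, and Section 7 concludes.

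## 2 Discretization for poroelasticity on Kuhn grids

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ inner product and norm. Constants $c,C>0$ are absolute unless stated otherwise.

Except in Lemma 3.2 and Section 6.2, $\Omega=(0,1)^3$ and $\Gamma_{uN}$ is a union of at most five sides of the cube. Let $h_i=1/n_i$ with integers $2\le n_1\le n_2\le n_3$, so that $h_2\le\ell\le h_1\le1/2$. Divide $\Omega$ into bricks $Q$ of size $h_1\times h_2\times h_3$, with local coordinates $\hat x\in(0,1)^3$. The *Kuhn grid* is obtained by cutting each brick into the six tetrahedra $\{\hat x_i<\hat x_j<\hat x_k\}$. It has $N=6n_1n_2n_3$ elements $K$, each of volume $|Q|/6$. All face angles and dihedral angles are at most $\pi/2$. We use three elementary properties.

- **(K1)** Each tetrahedron has exactly one edge parallel to $\mathbf e_i$. For a linear function, $\partial_i$ is the difference quotient along this edge. The tetrahedra containing a given interior edge parallel to $\mathbf e_i$ have total volume $|Q|$.
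- **(K2)** For each $i$, the grid consists of columns of triangular prisms with axis $\mathbf e_i$, and each prism contains three tetrahedra. Consecutive tetrahedra in a column share a face that is not parallel to $\mathbf e_i$.
- **(K3)** A face that is not parallel to $\mathbf e_i$ has area at least $|Q|/(2h_i)$, the area of its projection along $\mathbf e_i$. Barycentric coordinates have gradients bounded by $\sqrt2/h_3$.

For a face $F$ with unit normal $\mathbf n_F$, let $b_F$ be the product of the hat functions of its three vertices. Then $\int_Fb_F=|F|/60$. The BR space is spanned by the continuous piecewise linear vector fields and the bubbles $b_F\mathbf n_F$. Its subspace vanishing on $\Gamma_{uD}$ is $\mathbf V_h^0$. For $\mathbf v\in\mathbf V_h^0$,
$$
\|\varepsilon(\mathbf v)\|\le\|\nabla\mathbf v\|\le C\|\varepsilon(\mathbf v)\|,\qquad
\|\nabla\mathbf v\|_{L^\infty(K)}\le C|K|^{-1/2}\|\nabla\mathbf v\|_K .
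\tag{2.1}
$$
The first estimate is Korn's inequality. The second holds on tetrahedra of any shape by affine invariance, because the entries of $\nabla\mathbf v$ are quadratic polynomials.

Let $\mathcal P_0$ be the space of elementwise constants, and let $B\mathbf v\in\mathcal P_0$ be the elementwise mean of $\nabla\cdot\mathbf v$. The jump $[p]_F$ is the value on the element from which $\mathbf n_F$ points, minus the value on its neighbor. The inf-sup constant is
$$
\beta_h=\inf_{p}\ \sup_{\mathbf v\in\mathbf V_h^0}\frac{(p,\nabla\cdot\mathbf v)}{\|p\|\,\|\varepsilon(\mathbf v)\|},
$$
where $p$ ranges over $\mathcal P_0$ and is required to have mean zero in the pure DBC scenario.

A WG pressure $q=\{q^\circ,q^\partial\}$ has one value per element and one per face, with zero values on the Dirichlet faces. Its weak gradient lies in the lowest-order Raviart–Thomas space $RT_0(K)$ and satisfies
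$$
(\nabla_wq,\boldsymbol\psi)_K=(q^\partial,\boldsymbol\psi\cdot\mathbf n)_{\partial K}-(q^\circ,\nabla\cdot\boldsymbol\psi)_K\qquad\forall\boldsymbol\psi\in RT_0(K).
$$
At time $t_n=n\Delta t$, the scheme of [10] reads
$$
\begin{aligned}
2\mu(\varepsilon(\mathbf u_h^n),\varepsilon(\mathbf v))+\lambda(B\mathbf u_h^n,B\mathbf v)-\alpha(p_h^{\circ,n},B\mathbf v)&=(\mathbf f^n,\mathbf v),\\
\alpha(B(\mathbf u_h^n-\mathbf u_h^{n-1}),q^\circ)+c_0(p_h^{\circ,n}-p_h^{\circ,n-1},q^\circ)+\kappa\Delta t(\nabla_wp_h^n,\nabla_wq)&=\Delta t\,(s^n,q^\circ)
\end{aligned}\tag{2.2}
$$
for all $\mathbf v\in\mathbf V_h^0$ and all WG pressures $q$.

We identify functions with their coefficient vectors and define symmetric matrices $A$ and $G$ by
$$
|K|\,\mathbf v^TA\mathbf v=\|\varepsilon(\mathbf v)\|^2,\qquad
|K|\,(q^\circ)^TGq^\circ=\frac{2\mu}{\alpha^2}\min_{q^\partial}\big(c_0\|q^\circ\|^2+\kappa\Delta t\|\nabla_wq\|^2\big).
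$$
Then $G\ge\gamma I$ with $\gamma=2\mu c_0/\alpha^2$. The matrix $S=BA^{-1}B^T$ satisfies
$$
|K|\,p^TSp=\sup_{\mathbf v\in\mathbf V_h^0}\frac{(p,\nabla\cdot\mathbf v)^2}{\|\varepsilon(\mathbf v)\|^2}.\tag{2.3}
$$
Hence $0\le S\le3I$, and $\beta_h^2$ is the smallest eigenvalue of $S$ on the admissible pressures.

After division by $|K|$, the reduced three-field matrix and the preconditioners of [10, Sections 3 and 4] are
$$
\mathcal A=\begin{bmatrix}A&-\mathcal B^T\\-\mathcal B&-\mathcal C\end{bmatrix},\qquad
\mathcal P_d=\begin{bmatrix}A&0\\0&\hat S_3\end{bmatrix},\qquad
\mathcal P_t=\begin{bmatrix}A&0\\-\mathcal B&-\hat S_3\end{bmatrix},
$$
where
$$
\mathcal B=\begin{bmatrix}0\\B\end{bmatrix},\qquad
\mathcal C=\begin{bmatrix}G+W_\epsilon&W_\epsilon\\W_\epsilon&W_\epsilon\end{bmatrix},\qquad
\hat S_3=\begin{bmatrix}G+W_\epsilon&0\\0&I+W\end{bmatrix},\qquad W_\epsilon=\epsilon I+W.
$$
The matrix $W$ is the regularization. The computations in [10] use $W=0.1\,\mathbf 1\mathbf 1^T$ in the pure DBC scenario, where $\mathbf 1$ is the constant unit vector, and $W=0$ in the mixed BC scenario. We allow any symmetric $W$ with $0\le W\le I$. We assume $\epsilon\le1$ throughout.

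## 3 Analysis of the inf-sup constant: Pure DBC scenario

For $p\in\mathcal P_0$, let $\|p\|_*=\sup(p,\nabla\cdot\mathbf v)/\|\nabla\mathbf v\|$, where the supremum is over BR fields vanishing on all of $\partial\Omega$. By (2.1), $\beta_h$ is comparable to the infimum of $\|p\|_*/\|p\|$ over pressures of mean zero.

### 3.1 Nearly spurious pressures

**Lemma 3.1.** *Let $R$ be a rectangle with shorter side $r$, cut by a diagonal. Let $w$ be continuous on $R$ and, on each triangle, equal to a linear function plus a multiple of the cubic bubble. If $\langle w\rangle_R$ is the mean of the four vertex values, then*
$$
\Big|\int_Rw-|R|\langle w\rangle_R\Big|\le C\,|R|\,r\,\|\nabla w\|_{L^\infty(R)}.
$$

*Proof.* Map $R$ to the unit square, and let $\partial$ be the derivative along the image of the shorter side. Suppose that $\partial w=0$. The derivative of a bubble is not constant, so both bubble coefficients vanish. Then $w$ is piecewise linear, continuous across the diagonal and independent of one variable. Hence it is linear, and the left-hand side is zero. Since the space is finite dimensional, the left-hand side on the unit square is at most $C\|\partial w\|_{L^\infty}$ for every $w$. Scaling back proves the claim. ∎

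We apply this to *extruded meshes*. Let $\mathcal T_\omega$ be a conforming triangulation of a polygon $\omega$. Divide $\omega\times(0,1)$ into the prisms $T\times I_j$, where $T\in\mathcal T_\omega$, $I_j=((j-1)k,jk)$ and $1\le j\le n=1/k$. Cut each prism into three tetrahedra without adding vertices, in any conforming way. These three tetrahedra have equal volume.

For an interior edge $e$ of $\mathcal T_\omega$, let $T_e$ be the larger adjacent triangle. For a piecewise constant function $g$ on $\mathcal T_\omega$, set
$$
\eta(g)^2=\sum_{e\text{ interior}}\frac{|e|^2\min\{|e|,k\}^2}{|T_e|}[g]_e^2 .
$$
If $g$ has mean zero, also set $\|g\|_{-1}=\sup_{w\in H^1(\omega)}(g,w)_\omega/\|\nabla w\|_\omega$. Split a BR field into transverse and axial components, $\mathbf v=(\mathbf v',v_z)$. Let $\bar{\mathbf v}$ be the piecewise linear field on $\mathcal T_\omega$ whose value at a node $y$ is $k\sum_j\mathbf v'(y,jk)$.

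**Lemma 3.2.** *Let $\mathbf v$ be a BR field on an extruded mesh that vanishes on both ends of the cylinder. Assume that for every boundary edge $e$ of $\mathcal T_\omega$, either $\mathbf v=0$ on $e\times(0,1)$ or $g=0$ on the adjacent triangle.*

*(a) If $q=g$ in every layer, then*
$$|(q,\nabla\cdot\mathbf v)-(g,\nabla\cdot\bar{\mathbf v})_\omega|\le C\eta(g)\|\nabla\mathbf v\|.$$

*(b) If $g$ has mean zero and $q=(-1)^jg$ in layer $j$, then*
$$|(q,\nabla\cdot\mathbf v)|\le C\big(\eta(g)+k^{-1}\|g\|_{-1}\big)\|\nabla\mathbf v\|.$$

*Proof.* Let $q=a_jg$ in layer $j$, with $|a_j|=1$. The divergence theorem gives
$$
(q,\nabla\cdot\mathbf v)=\sum_{e\text{ interior}}\sum_{j=1}^na_j[g]_e\int_{e\times I_j}\mathbf v\cdot\mathbf n_e+\sum_{j=1}^{n-1}(a_j-a_{j+1})\int_\omega g\,v_z(\cdot,jk).\tag{3.1}
$$
Replace each integral over $e\times I_j$ by the vertex rule. By Lemma 3.1 and the inverse estimate in (2.1), the total error is at most
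$$
C\sum_{e,j}|[g]_e|\,\frac{|e|\,k\,\min\{|e|,k\}}{(k|T_e|)^{1/2}}\,\|\nabla\mathbf v\|_{T_e\times I_j}\le C\eta(g)\|\nabla\mathbf v\|.
$$
The vertex rule has the value $k(m_{e,j-1}+m_{e,j})/2$, where $m_{e,j}$ is the trapezoidal rule for $\int_e\mathbf v(\cdot,jk)\cdot\mathbf n_e$. Moreover $m_{e,0}=m_{e,n}=0$.

If $a_j=1$, the first sum in (3.1) becomes $\sum_e[g]_e\int_e\bar{\mathbf v}\cdot\mathbf n_e=(g,\nabla\cdot\bar{\mathbf v})_\omega$, and the second sum vanishes. This proves (a).

If $a_j=(-1)^j$, the vertex rules telescope to zero. By (2.1), the second sum is at most
$$
2\|g\|_{-1}\sum_j\|\nabla'v_z(\cdot,jk)\|_\omega\le C\|g\|_{-1}k^{-1/2}\sum_j\|\nabla\mathbf v\|_{\omega\times I_j}\le Ck^{-1}\|g\|_{-1}\|\nabla\mathbf v\|,
$$
where $\nabla'$ is the transverse gradient. This proves (b). ∎

**Lemma 3.3.** *On every Kuhn grid, $\beta_h\le C\beta_*$.*

*Proof.* First view the grid as extruded along $\mathbf e_3$. Let $g=1$ on the triangles $\{\hat x_1>\hat x_2\}$ and $g=-1$ on the others. The two triangles sharing an edge parallel to $\mathbf e_i$ have the same value of $\partial_i\bar v_i$ and opposite values of $g$. If this edge lies on the boundary, then $\partial_i\bar v_i=0$. Hence $(g,\nabla\cdot\bar{\mathbf v})_\omega=0$. Since $\|g\|_\omega=1$ and $\eta(g)\le Ch_3/h_2$, Lemma 3.2(a) gives $\beta_h\le Ch_3/h_2$. This settles the case $\ell=h_2$.

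Now let $\ell=\sqrt{h_1h_3}$, and view the grid as extruded along $\mathbf e_1$. Put $m=\lfloor1/(2\ell)\rfloor$, so that $1/4\le m\ell\le1/2$ and $1\le m\le n_2/2$. Let $\Phi(x_2)$ be the piecewise linear interpolant of $\ell\sin(\pi mx_2)$, and let $g=\Phi'$. On the $j$th interval,
$$
g=\frac{2\ell}{h_2}\sin\Big(\frac{\pi mh_2}2\Big)\cos\big(\pi m(j-\tfrac12)h_2\big).
$$
The amplitude lies in $[1/2,\pi/2]$, so $\|g\|_\omega\ge c$. Since $\Phi$ vanishes at both ends, $g$ has mean zero and $\|g\|_{-1}\le\|\Phi\|\le\ell$.

The function $g$ jumps only across edges parallel to $\mathbf e_3$, and by at most $Ch_2/\ell$. There are at most $1/(h_2h_3)$ such edges, so $\eta(g)\le Ch_3/\ell$. Lemma 3.2(b) gives $\beta_h\le C(h_3/\ell+\ell/h_1)=2C\beta_*$. ∎

### 3.2 The matching lower bound

Let $\mathcal F_i$ be the set of interior faces not parallel to $\mathbf e_i$. For $p\in\mathcal P_0$ and for a brickwise constant function $g$, define
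$$
J_i(p)^2=|Q|\sum_{F\in\mathcal F_i}[p]_F^2,\qquad
D_i(g)^2=|Q|\sum_{Q,\;Q+h_i\mathbf e_i\subset\Omega}(g_Q-g_{Q+h_i\mathbf e_i})^2,
$$
and put $D=D_1+D_2+D_3$.

**Lemma 3.4.** *For all $p\in\mathcal P_0$, $J_i(p)\le C(h_i/h_3)\|p\|_*$.*

*Proof.* Take $\mathbf v=\sum_{F\in\mathcal F_i}[p]_Fb_F\mathbf n_F$. By (K3),
$$
(p,\nabla\cdot\mathbf v)=\sum_{F\in\mathcal F_i}\frac{|F|}{60}[p]_F^2\ge\frac{J_i(p)^2}{120\,h_i},\qquad\|\nabla\mathbf v\|\le\frac{CJ_i(p)}{h_3}.\qquad∎
$$

The next lemma is a form of Verfürth's trick [13] whose constant does not depend on the aspect ratios.

**Lemma 3.5.** *If $g$ is brickwise constant with mean zero, then $\|g\|\le C(\|g\|_*+D(g))$.*

*Proof.* We start in one dimension, on a grid of $(0,1)$ with $n\ge2$ cells of length $h$ and interior hat functions $\phi_j$. For $1\le j\le n-1$ let $I_j^*=((j-\frac12)h,(j+\frac12)h)$, with the first interval extended to $0$ and the last extended to $1$. Define
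$$\pi f=\sum_{j=1}^{n-1}\Big(h^{-1}\int_{I_j^*}f\Big)\phi_j .$$
Then $\|\pi f\|\le C\|f\|$. For $u\in H_0^1(0,1)$,
$$|(u-\pi u)(jh)|\le Ch^{1/2}\|u'\|_{I_j^*},$$
where the boundary condition is used on the two end intervals. Comparison with the nodal interpolant gives $\|(\pi u)'\|\le C\|u'\|$.

Let $g$ have cell values $g_j$, and put $d^2=h\sum_j(g_j-g_{j+1})^2$. Then
$$
\begin{aligned}
|(g,(u-\pi u)')|&=\Big|\sum_j(g_j-g_{j+1})(u-\pi u)(jh)\Big|\le Cd\,\|u'\|,\\
|(g,f-\pi f)|&=\Big|\sum_j\int_{I_j^*}f\,\Big(g-\frac{g_j+g_{j+1}}2\Big)\Big|\le Cd\,\|f\|.
\end{aligned}\tag{3.2}
$$

Return to the cube. There is $\mathbf u\in H_0^1(\Omega)^3$ with $\nabla\cdot\mathbf u=g$ and $\|\nabla\mathbf u\|\le C\|g\|$ [8, Chapter I, §2]. Let $\pi_i$ be the above operator in the variable $x_i$, and set $\mathbf w=\pi_1\pi_2\pi_3\mathbf u$. This field is piecewise trilinear, vanishes on $\partial\Omega$, and satisfies $\|\nabla\mathbf w\|\le C\|g\|$. We have
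$$
\partial_1(u_1-w_1)=\partial_1(1-\pi_1)u_1+(1-\pi_2)\partial_1\pi_1u_1+(1-\pi_3)\pi_2\partial_1\pi_1u_1,
$$
and similarly for the other components. Applying (3.2) to each term gives $|(g,\nabla\cdot(\mathbf u-\mathbf w))|\le CD(g)\|g\|$.

Let $\mathbf v$ be the piecewise linear field on the Kuhn grid with the same nodal values as $\mathbf w$. By (K1), $\|\nabla\mathbf v\|\le C\|\nabla\mathbf w\|$. Also by (K1), each of $(g,\partial_iv_i)$ and $(g,\partial_iw_i)$ has the form $|Q|\sum_Eg_E\,d_E$. Here $E$ runs over the interior edges parallel to $\mathbf e_i$, $d_E$ is the difference quotient of $w_i$ along $E$, and $g_E$ is a convex combination of the values of $g$ on the four bricks around $E$. The two expressions differ only in the weights of these combinations. Hence $|(g,\nabla\cdot(\mathbf w-\mathbf v))|\le CD(g)\|g\|$, and
$$
\|g\|^2=(g,\nabla\cdot\mathbf u)\le(g,\nabla\cdot\mathbf v)+CD(g)\|g\|\le C(\|g\|_*+D(g))\|g\|.\qquad∎
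$$

**Proposition 3.1.** *In the pure DBC scenario, every Kuhn grid satisfies*
$$
c\min\Big\{\frac{h_3}{h_2},\sqrt{\frac{h_3}{h_1}}\Big\}\le\beta_h\le C\min\Big\{\frac{h_3}{h_2},\sqrt{\frac{h_3}{h_1}}\Big\}.
$$

*Proof.* The upper bound is Lemma 3.3. For the lower bound, let $p\in\mathcal P_0$ have mean zero, and let $\bar p$ be its brickwise mean.

*Step 1: oscillation in the two short directions.* Every face inside a brick belongs to $\mathcal F_2\cup\mathcal F_3$, so $\|p-\bar p\|\le C(J_2(p)+J_3(p))$. By (K2), the elements $K$ and $K+h_i\mathbf e_i$ are connected through three faces of $\mathcal F_i$. Averaging over the six elements of a brick gives $D_i(\bar p)\le CJ_i(p)$. Lemma 3.4 then yields
$$
\|p-\bar p\|\le C\frac{h_2}{h_3}\|p\|_*,\qquad D_i(\bar p)\le C\frac{h_i}{h_3}\|p\|_*\quad(i=2,3).\tag{3.3}
$$

For $i=2,3$ put $m_i=2\lfloor\ell/h_i\rfloor$, so that $2\le m_i\le n_i$. Group the cells on the $x_i$ axis into intervals of between $m_i$ and $2m_i-1$ cells. The products of these intervals are rectangles $\tau$ with sides in $[\ell,4\ell]$. Let $\tilde p$ take the mean value $\tilde p_{j,\tau}$ of $p$ on each box $((j-1)h_1,jh_1)\times\tau$. The discrete Poincaré inequality on these boxes and (3.3) give
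$$
\|p-\tilde p\|\le\|p-\bar p\|+C\Big(\frac\ell{h_2}D_2(\bar p)+\frac\ell{h_3}D_3(\bar p)\Big)\le C\frac\ell{h_3}\|p\|_*.\tag{3.4}
$$

*Step 2: jumps in the long direction.* Let $d_{j,\tau}=\tilde p_{j,\tau}-\tilde p_{j+1,\tau}$ for $1\le j<n_1$, and $d_{0,\tau}=d_{n_1,\tau}=0$. Then $D_1(\tilde p)^2=\sum h_1|\tau|d_{j,\tau}^2$. Let $\mathbf v=v_1\mathbf e_1$ be piecewise linear with nodal values
$$
v_1(jh_1,y)=h_1\,d_{j,\tau}\,\frac{\operatorname{dist}(y,\partial\tau)}{\ell},\qquad y\in\bar\tau .
$$
It vanishes on $\partial\Omega$, and (K1) gives
$$
\|\nabla\cdot\mathbf v\|\le CD_1(\tilde p),\qquad\|\nabla\mathbf v\|\le C\frac{h_1}\ell D_1(\tilde p).
$$
Each side of $\tau$ has at least two cells, so at least $|\tau|/(9h_2h_3)$ of its nodes have distance at least $\ell/4$ from $\partial\tau$. Therefore
$$
(\tilde p,\nabla\cdot\mathbf v)=\sum_{j,\tau}d_{j,\tau}\int_\tau v_1(jh_1,\cdot)\ge cD_1(\tilde p)^2 .
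$$
Writing $\tilde p=p-(p-\tilde p)$ and using (3.4) and $\ell^2\ge h_1h_3$, we obtain
$$
D_1(\tilde p)\le C\Big(\frac{h_1}\ell\|p\|_*+\|p-\tilde p\|\Big)\le C\frac\ell{h_3}\|p\|_* .
$$

*Step 3: conclusion.* We have $D_1(\bar p)\le D_1(\tilde p)+2\|\bar p-\tilde p\|$ and $\|\bar p-\tilde p\|\le\|p-\tilde p\|$. Steps 1 and 2 thus give $D(\bar p)\le C\beta_*^{-1}\|p\|_*$. Since $\|\bar p\|_*\le\|p\|_*+\sqrt3\|p-\bar p\|$, Lemma 3.5 shows that
$$
\|p\|\le C\big(\|p\|_*+\|p-\bar p\|+D(\bar p)\big)\le C\beta_*^{-1}\|p\|_*.\qquad∎
$$

Thus flat elements ($h_1=h_2$) lose a full power of the aspect ratio, and needle elements ($h_2=h_3$) lose its square root.

Replacing the mass matrix by another positive diagonal matrix $M$ does not help. Each element has a face in $\mathcal F_3$, so Lemma 3.4 gives $S_{KK}\ge c$. If $M$ is scaled so that the largest eigenvalue of $M^{-1}S$ is one, then $M\ge cI$. By the min-max principle, the smallest nonzero eigenvalue of $M^{-1}S$ is at most $C\beta_*^2$.

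## 4 Convergence analysis of MINRES and GMRES: Pure DBC scenario

We consider MINRES with $\mathcal P_d$ and unrestarted GMRES with $\mathcal P_t$, in exact arithmetic and with exact solves for the diagonal blocks. Let $\mathbf r_m$ be the preconditioned residual. MINRES minimizes its norm $(\mathbf r^T\mathcal P_d\mathbf r)^{1/2}$. For GMRES we allow either this norm or the Euclidean norm $|\cdot|$. In each of the three cases, let
$$\varrho_m=\sup_{\mathbf r_0\ne0}\|\mathbf r_m\|/\|\mathbf r_0\|,$$
measured in the norm that is minimized.

Put $S_3=\mathcal C+\mathcal BA^{-1}\mathcal B^T$ and $Y=\hat S_3^{-1}S_3$. For $y=(p,z)$,
$$
y^TS_3y=p^TGp+(p+z)^TW_\epsilon(p+z)+z^TSz,\qquad
\mathcal X:=\mathcal P_t^{-1}\mathcal A=\begin{bmatrix}I&-A^{-1}\mathcal B^T\\0&Y\end{bmatrix}.\tag{4.1}
$$
It follows that $S_3\le5\hat S_3$. Hence $\mathcal P_d^{-1}\mathcal A$ is bounded in the $\mathcal P_d$-norm and $Y$ is bounded in the $\hat S_3$-norm, uniformly in the grid. The matrix $\hat S_3-S_3$ does not contain $G$ and has bounded Euclidean norm, and $\hat S_3\ge\min\{1,\gamma\}I$. So $Y$ is also uniformly bounded in the Euclidean norm.

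**Proposition 4.1.** *Let $W=0.1\,\mathbf 1\mathbf 1^T$. On every Kuhn grid, $\varrho_m\le Ce^{-cm\sqrt\delta}$, where $c$ and $C$ depend only on a positive lower bound for $\gamma$.*

*Proof.* Since $W_\epsilon\le2I\le(2/\gamma)G$, formula (4.1) gives
$$p^T(G+W_\epsilon)p+z^T(W_\epsilon+S)z\le C\,y^TS_3y.$$
Proposition 3.1 gives $W_\epsilon+S\ge c\delta I$. The spectrum of $Y$ therefore lies in $[c\delta,5]$.

Let $\nu<1$ be an eigenvalue of $\mathcal P_d^{-1}\mathcal A$. Eliminating the displacement gives, for some $y\ne0$,
$$-\nu\,y^T\hat S_3y=y^T\mathcal Cy+(1-\nu)^{-1}y^T\mathcal BA^{-1}\mathcal B^Ty.$$
Hence $\nu<0$ and $|\nu|(1+|\nu|)\ge c\delta$. Every eigenvalue thus satisfies $\nu(\nu-\frac12)\in[c\delta,C]$. A shifted Chebyshev polynomial in $\nu(\nu-\frac12)$ proves the bound for MINRES.

For GMRES and any polynomial $\varphi$,
$$
(I-\mathcal X)\varphi(\mathcal X)=\begin{bmatrix}0&A^{-1}\mathcal B^T\varphi(Y)\\0&(I-Y)\varphi(Y)\end{bmatrix}.
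$$
The $\mathcal P_d$-norm of this matrix is at most $C\max_{[c\delta,5]}|\varphi|$. Chebyshev polynomials give the bound in this norm.

Finally, $\mathcal P_d\ge cI$. For the displacement block this follows from the inequalities of Korn and Friedrichs, because $\|\mathbf v\|^2\ge c|K|\,\mathbf v^T\mathbf v$ by affine equivalence. Also $\|(I-\mathcal X)x\|_{\mathcal P_d}\le C|x|$, since $I-Y=\hat S_3^{-1}(\hat S_3-S_3)$. One more factor $I-\mathcal X$ therefore gives the Euclidean bound. ∎

A few small eigenvalues need not spoil the convergence rate, and regularization could remove them. For a lower bound we show that the eigenvalues of $S$ fill an interval with positive density. A *refinement sequence* is a sequence of Kuhn grids with $n_1\to\infty$ along which $h_1/h_2$, $h_2/h_3$, $\Delta t$ and all material parameters are fixed.

**Lemma 4.1.** *There are absolute constants $C_1>0$ and $0<c_1\le1$ with the following property. Along any refinement sequence, for all $\sigma\in[C_1\beta_*^2,c_1]$ and $\zeta>0$,*
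$$
\liminf\frac1N\,\#\{\text{eigenvalues of }S\text{ in }(\sigma-\zeta,\sigma+\zeta)\}>0 .
$$

*Proof.* The matrix $S$ is unchanged by a dilation of the grid. We may therefore keep the bricks fixed and let the domain grow. Let $Q$ be the brick at the origin of the infinite Kuhn grid.

*Step 1: the infinite grid.* Let $\mathcal H_\infty$ be the $L^2$ closure of the strains of compactly supported BR fields, and let $\Pi_\infty$ be the orthogonal projection onto it. Define $S_\infty$ on square-integrable piecewise constants by $(S_\infty p,p)=\|\Pi_\infty(p\mathbf I)\|^2$. By (2.3), $S$ is obtained in the same way from $\mathcal H_h=\varepsilon(\mathbf V_h^0)$.

Call a function $\theta$-periodic if translation by $h_j\mathbf e_j$ multiplies it by $e^{\mathrm i\theta_j}$. Fourier series in the brick index turn $S_\infty$ into multiplication by the Hermitian $6\times6$ matrix $S(\theta)$ defined by
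$$
(S(\theta)p,p)_Q=\sup_{\mathbf v}\frac{|(\nabla\cdot\mathbf v,p)_Q|^2}{\|\varepsilon(\mathbf v)\|_Q^2}.
$$
Here $\mathbf v$ runs over the $\theta$-periodic BR fields. These satisfy $\|\nabla\mathbf v\|_Q^2\le2\|\varepsilon(\mathbf v)\|_Q^2$, so the denominator is positive definite for $\theta\ne0$. The smallest eigenvalue $\sigma_1(\theta)$ is thus continuous on the torus with the origin removed. This set is connected, so the range of $\sigma_1$ is an interval.

*Step 2: a large value of $\sigma_1$.* Take $\theta=(0,0,\pi)$. Along each column with axis $\mathbf e_3$, a $\theta$-periodic pressure changes sign after three elements. Hence $\|p\|_Q\le CJ_3(p)$, where $J_3$ is summed over one period. The test field of Lemma 3.4 is $\theta$-periodic, and it gives $\sigma_1(0,0,\pi)\ge c_1$.

*Step 3: a small value of $\sigma_1$.* Write $L=\|\nabla\mathbf v\|_{L^\infty(Q)}\le C|Q|^{-1/2}\|\varepsilon(\mathbf v)\|_Q$. It suffices to find $\theta\ne0$ and $p$ with $|p|=1$ such that
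$$|(\nabla\cdot\mathbf v,p)_Q|\le C\beta_*|Q|L\qquad\text{for all $\theta$-periodic BR fields }\mathbf v.\tag{4.2}$$

Suppose that $\ell=h_2$. Take $\theta=(0,0,t)$ with $t=h_3^2/(h_1h_2)$, and let $p=\pm1$ on the two prisms $T^\pm\times(0,h_3)$ that make up $Q$. The vertex mean of $\mathbf v$ is the same on all lateral rectangles. The vertex rule therefore gives zero total lateral flux for each prism. By Lemma 3.1 the true lateral fluxes are at most $Ch_1h_3^2L$. The top and bottom contribute
$$
\Big|(e^{\mathrm it}-1)\Big(\int_{T^+}v_3-\int_{T^-}v_3\Big)\Big|\le Ct\,h_1^2h_2L=Ch_1h_3^2L .
$$
Since $h_1h_3^2=\beta_*|Q|$, (4.2) holds.

Suppose that $\ell=\sqrt{h_1h_3}$. Take $\theta=(\pi,t,0)$ with $t=h_2/\ell$, and $p=1$ on $Q$. If $R_j$ is the side $\{x_j=0\}$ of $Q$, then
$$
(\nabla\cdot\mathbf v,p)_Q=-2\int_{R_1}v_1+(e^{\mathrm it}-1)\int_{R_2}v_2 .
$$
From $|e^{\mathrm it}-1|\,|\mathbf v(0)|\le h_2L$ we get $|\mathbf v|\le C\ell L$ on $R_1$. The first term is thus at most $C(\ell/h_1)|Q|L$. The vertex mean of $\mathbf v$ on $R_2$ is zero, so by Lemma 3.1 the second term is at most $Cth_1h_3^2L=C(h_3/\ell)|Q|L$. Again (4.2) holds.

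Steps 1–3 show that the range of $\sigma_1$ contains $[C_1\beta_*^2,c_1]$.

*Step 4: finite grids.* Choose a continuous function $f$ with values in $[0,1]$, supported in $(\sigma-\zeta,\sigma+\zeta)$, with $f(\sigma)=1$. Let $\chi_K$ be the $L^2$-normalized indicator function of $K$. Then
$$
\sum_{K\subset Q}(f(S_\infty)\chi_K,\chi_K)=(2\pi)^{-3}\int\operatorname{tr}f(S(\theta))\,d\theta>0 .\tag{4.3}
$$
In each grid of the sequence, choose any brick with center in $[\frac14,\frac34]^3$, and map it to $Q$ by a translation and a dilation. Extension by zero gives $\mathcal H_h\subset\mathcal H_\infty$, and every compactly supported BR field eventually belongs to $\mathbf V_h^0$. The projections onto $\mathcal H_h$ therefore converge strongly to $\Pi_\infty$. Hence $S$, extended by zero, converges strongly to $S_\infty$. These operators are uniformly bounded, so $f(S)\to f(S_\infty)$ strongly.

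The bricks were chosen arbitrarily. Consequently the sum of the six diagonal entries of $f(S)$ belonging to a central brick converges to (4.3), uniformly over the central bricks. These make up a fixed fraction of all bricks, and all other diagonal entries are nonnegative. Thus $\liminf N^{-1}\operatorname{tr}f(S)>0$, which proves the lemma. ∎

**Lemma 4.2.** *Along any refinement sequence, the number of eigenvalues of $G$ below any fixed bound is $o(N)$.*

*Proof.* Let $\boldsymbol\psi_F$ be the Raviart–Thomas basis function with unit flux through an interior face $F$. Then $|(\nabla_wq,\boldsymbol\psi_F)|=|[q^\circ]_F|$ and $\|\boldsymbol\psi_F\|^2\le Ch_1^2/|K|$. Since $\boldsymbol\psi_F$ is supported on two elements,
$$|K|\sum_F[q^\circ]_F^2\le Ch_1^2\|\nabla_wq\|^2.$$
Partition the grid into blocks with between $j$ and $2j$ bricks per side, where $j=\lceil h_1^{-1/2}\rceil$. If $q^\circ$ has mean zero on each block, the discrete Poincaré inequality gives $\|q^\circ\|^2\le Cj^2h_1^2\|\nabla_wq\|^2$. So the Rayleigh quotient of $G$ is at least $c\mu\kappa\Delta t/(\alpha^2h_1)$ on a subspace of codimension at most $N/j^3$. The min-max principle completes the proof. ∎

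**Proposition 4.2.** *There is an absolute constant $\delta_0>0$ with the following property. Consider a refinement sequence with $\delta\le\delta_0$, and any symmetric regularizations with $0\le W\le I$ and $\operatorname{rank}W=o(N)$. Then for MINRES, and for GMRES in either norm,*
$$
\liminf\varrho_m\ge e^{-Cm\sqrt\delta}\qquad\text{for every }m\ge1 .
$$

*Proof.* Let $a=C_1\beta_*^2+\epsilon$ and $b=c_1/2$, and choose $\delta_0$ so that $a\le b/4$. We use the weights of [9]. Let $t_0,\dots,t_m$ be the extremal points of the Chebyshev polynomial of degree $m$ on $[a,b]$, and let $L_i$ be the associated Lagrange polynomials. The numbers $L_i(0)$ alternate in sign. Hence $\Lambda=\sum_i|L_i(0)|$ is the modulus of that Chebyshev polynomial at $0$, and
$$
\Lambda\le\Big(\frac{\sqrt b+\sqrt a}{\sqrt b-\sqrt a}\Big)^m\le e^{Cm\sqrt\delta}.
$$
Put $w_i=|L_i(0)|/\Lambda$ and $|\varphi|_w^2=\sum_iw_i\varphi(t_i)^2$. This is a norm on polynomials of degree at most $m$. Lagrange interpolation and the Cauchy–Schwarz inequality give
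$$|\varphi(0)|\le\Lambda|\varphi|_w.\tag{4.4}$$

Set $\sigma^{(i)}=t_i-\epsilon$ for GMRES and $\sigma^{(i)}=(1+t_i)(t_i-\epsilon)$ for MINRES. These are distinct points of $[C_1\beta_*^2,c_1]$. Take $\zeta>0$ so small that their $\zeta$-neighborhoods are disjoint.

By Lemma 4.1, the spectral subspace of $S$ for each neighborhood has dimension at least a fixed fraction of $N$ on fine grids. By Lemma 4.2, orthogonality to the range of $W$ and to the eigenvectors of $G$ with eigenvalue below $\zeta^{-2}$ imposes only $o(N)$ conditions. So on sufficiently fine grids these subspaces contain unit vectors $z_i$ with
$$
|Sz_i-\sigma^{(i)}z_i|\le\zeta,\qquad Wz_i=0,\qquad z_i^TG^{-1}z_i\le\zeta^2 .
$$
For $i\ne j$ we also have $z_i^Tz_j=z_i^TSz_j=0$.

For GMRES, let $x_i=(0,z_i)$. These vectors are orthonormal in both the Euclidean and the $\hat S_3$ inner product, and
$$(S_3-t_i\hat S_3)x_i=(\epsilon z_i,\ Sz_i-\sigma^{(i)}z_i).$$
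For MINRES, let $x_i=((1+t_i)^{-1}A^{-1}B^Tz_i,\,0,\,z_i)$. These vectors are $\mathcal P_d$-orthogonal with norm at least one, and
$$(\mathcal A+t_i\mathcal P_d)x_i=-\big(0,\ \epsilon z_i,\ (1+t_i)^{-1}(Sz_i-\sigma^{(i)}z_i)\big).$$

Let $Z=Y$ for GMRES and $Z=-\mathcal P_d^{-1}\mathcal A$ for MINRES, and normalize the $x_i$. In each case $Z$ is uniformly bounded, the $x_i$ are orthonormal, and $\|Zx_i-t_ix_i\|\le C'\zeta$. Here and below $C'$ may depend on $m$ and the fixed parameters, but not on $\zeta$ or the grid. It follows that
$$\|\varphi(Z)x_i-\varphi(t_i)x_i\|\le C'\zeta|\varphi|_w$$
for all $\varphi$ of degree at most $m$. For the unit vector $r=\sum_i\sqrt{w_i}\,x_i$ and $\varphi(0)=1$, (4.4) gives, when $\zeta$ is small,
$$\|\varphi(Z)r\|\ge(1-C'\zeta)|\varphi|_w\ge(1-C'\zeta)/\Lambda .$$

For MINRES take $\mathbf r_0=r$. For GMRES take $\mathbf r_0=(\mathbf 0,r)$, and note from (4.1) that the second block of $\varphi(\mathcal X)\mathbf r_0$ is $\varphi(Y)r$. In both cases $\liminf\varrho_m\ge(1-C'\zeta)/\Lambda$. Let $\zeta\to0$. ∎

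Fix a tolerance $\mathrm{tol}\le1/2$ and a refinement sequence with $\delta\le\delta_0$. By Propositions 4.1 and 4.2, the worst-case iteration count of the solvers of [10] on all sufficiently fine grids is of order
$$
\min\Big\{\sqrt{\frac\lambda\mu},\ \frac{h_2}{h_3}+\sqrt{\frac{h_1}{h_3}}\Big\}\,\log\frac1{\mathrm{tol}} .\tag{4.5}
$$
The lower bound also holds for restarted GMRES, since the proof covers every residual polynomial of degree at most $m$.

## 5 Convergence analysis of MINRES and GMRES: Mixed BC scenario

A traction boundary removes the constant null vector of $S$, which is why [10] needs no regularization in this scenario. It does not remove the small eigenvalues found above.

**Proposition 5.1.** *Let $\Gamma_{uN}$ consist of between one and five sides of the cube. Then $\beta_h\ge c\beta_*$ on every Kuhn grid, and $\limsup\beta_h\le C\beta_*$ along every refinement sequence. Proposition 4.1 holds with $W=0$, and Proposition 4.2 holds as stated.*

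*Proof.* Let $p\in\mathcal P_0$ have mean $p_\Omega$. Proposition 3.1 gives $\|p-p_\Omega\|\le C\beta_*^{-1}\|p\|_*$. Suppose that the side $\{x_i=1\}$ is free; the case $\{x_i=0\}$ is analogous. Let $\mathbf v$ be the piecewise linear interpolant of $x_i\prod_{j\ne i}x_j(1-x_j)\,\mathbf e_i$. Then $\mathbf v\in\mathbf V_h^0$, $\int_\Omega\nabla\cdot\mathbf v\ge1/64$, and $\|\nabla\mathbf v\|\le C$ by (K1). Hence
$$|p_\Omega|\le C\big(|(p,\nabla\cdot\mathbf v)|+\|p-p_\Omega\|\big).$$
This proves $\beta_h\ge c\beta_*$. In particular $\epsilon I+S\ge c\delta I$, so the proof of Proposition 4.1 applies with $W=0$.

Along a refinement sequence, freeing boundary degrees of freedom increases the dimension of $\mathcal H_h$ by $O(N^{2/3})$. The matrix $S$ therefore changes by a symmetric matrix of rank $o(N)$. By interlacing, its number of eigenvalues in any interval changes by $o(N)$. Lemma 4.1 thus remains true, and with it Proposition 4.2.

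If $C_1\beta_*^2\le c_1$, Lemma 4.1 gives $\limsup\beta_h^2\le C_1\beta_*^2$. Otherwise $\beta_h\le\sqrt3\le C\beta_*$. ∎

## 6 Examples

### 6.1 A smooth solution for which the scheme locks

The instability also affects accuracy. Consider the pure DBC scenario with $h_1=h_2=h$ and $h_3=k\le h$, so that $\delta=(k/h)^2+\epsilon$. We extend the divergence-free part of the two-dimensional test solution of [10] to the cube:
$$
\mathbf U=\sin(\pi x_3)\,(\mathbf U',0),\qquad
\mathbf U'=\big((\cos2\pi x_1-1)\sin2\pi x_2,\ \ \sin2\pi x_1\,(1-\cos2\pi x_2)\big).
$$
This field is divergence-free and vanishes on $\partial\Omega$. Thus $\mathbf u=t\mathbf U$, $p=0$ solves (1.1) with $\mathbf f=-2\mu t\,\nabla\cdot\varepsilon(\mathbf U)$, $s=0$ and zero initial data. Neither the solution nor the data depend on $\lambda$. Define the energy inner product and norm by
$$
a(\mathbf v,\mathbf w)=(\varepsilon(\mathbf v),\varepsilon(\mathbf w))+\epsilon^{-1}(B\mathbf v,B\mathbf w),\qquad\|\mathbf v\|_a^2=a(\mathbf v,\mathbf v).
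$$

**Proposition 6.1.** *There is an absolute constant $c_2>0$ with the following property. If $h+\sqrt\delta\le c_2$ and $c_0\lambda\ge2\alpha^2$, then for all $\kappa$, $\Delta t$ and $n$, the solution of (2.2) satisfies*
$$
c\,t_n\min\Big\{1,\frac h{\sqrt\delta}\Big\}\le\|\mathbf u(t_n)-\mathbf u_h^n\|_a\le C\,t_n\min\Big\{1,\frac h{\sqrt\delta}\Big\}
$$
*and*
$$
\|\varepsilon(\mathbf u(t_n)-\mathbf u_h^n)\|\ge c\,t_n\min\Big\{1,\frac{h^2}\delta\Big\}.
$$
*In particular, if also $k\le h^2$ and $\lambda\ge2\mu h^{-2}$, the relative $H^1$ error is bounded below by an absolute constant at every time step.*

*Proof.* Let $\mathbf U_h$ be the $a$-orthogonal projection of $\mathbf U$ onto $\mathbf V_h^0$, and put $E_h=\|\mathbf U-\mathbf U_h\|_a$. By (K1), the piecewise linear interpolant satisfies $\|\nabla(\mathbf U-I_h\mathbf U)\|_{L^\infty}\le Ch$.

*Step 1: upper bound for $E_h$.* By Proposition 3.1 there is $\mathbf w\in\mathbf V_h^0$ with $B\mathbf w=BI_h\mathbf U$ and $\|\varepsilon(\mathbf w)\|\le Ch/\beta_*$. Comparing $\mathbf U$ with $\mathbf 0$, $I_h\mathbf U$ and $I_h\mathbf U-\mathbf w$ gives
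$$E_h\le C\min\{1,\,h/\sqrt\epsilon,\,h/\beta_*\}\le C\min\{1,h/\sqrt\delta\}.$$

*Step 2: lower bound for $E_h$.* Let $\omega=(0,1)^2$ and $\phi=\cos2\pi x_1\sin2\pi x_2$. On the grid square with center $y$, set $g=\phi(y)$ on the triangle $\{\hat x_1>\hat x_2\}$ and $g=-\phi(y)$ on the other triangle. Let $q=g$ in every layer. Grouping triangles by their axis-parallel edges, as in Lemma 3.3, gives
$$
(g,\nabla\cdot\bar{\mathbf v})_\omega=\frac{h^2}2\sum_{e\parallel\mathbf e_1}(\phi_{\rm above}-\phi_{\rm below})\,\partial_1\bar v_1|_e-\frac{h^2}2\sum_{e\parallel\mathbf e_2}(\phi_{\rm right}-\phi_{\rm left})\,\partial_2\bar v_2|_e .\tag{6.1}
$$
The sums are over interior edges, and $\phi$ is evaluated at the centers of the two adjacent squares. The right-hand side is at most $Ch\|\nabla\bar{\mathbf v}\|_\omega$ in modulus. By (2.1) and the definition of $\bar{\mathbf v}$, $\|\nabla\bar{\mathbf v}\|_\omega\le C\|\nabla\mathbf v\|$. Since $\eta(g)\le Ck/h$, Lemma 3.2(a) gives
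$$|(q,\nabla\cdot\mathbf v)|\le C(h+k/h)\|\varepsilon(\mathbf v)\|\qquad\forall\mathbf v\in\mathbf V_h^0.\tag{6.2}$$

Now take $\mathbf v=I_h\mathbf U$. Then $\bar{\mathbf v}$ is the planar interpolant of $m_k\mathbf U'$, where $m_k=k\sum_j\sin(\pi jk)\in[\frac12,1]$. The sums in (6.1) are Riemann sums, so
$$
(g,\nabla\cdot\bar{\mathbf v})_\omega=\frac{m_kh}2\int_\omega(\partial_2\phi\,\partial_1U_1'-\partial_1\phi\,\partial_2U_2')+O(h^2)=\frac{\pi^2m_k}2\,h+O(h^2).
$$
The vertex rule is exact for linear functions. Subtracting a linear Taylor polynomial of $\mathbf U$ in Lemma 3.1 bounds the quadrature error on each lateral rectangle by $Ch^2k^2$. There are at most $3/(h^2k)$ such rectangles. Hence, for $c_2$ small,
$$(q,\nabla\cdot I_h\mathbf U)\ge\tfrac{\pi^2}4h-C(h^2+k)\ge h .$$
By (6.2) and $\|q\|\le1$,
$$
h\le(q,\nabla\cdot(I_h\mathbf U-\mathbf U_h))+(q,B\mathbf U_h)\le C(h+k/h)(E_h+h)+\sqrt\epsilon\,E_h .
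$$
For $c_2$ small, this gives $E_h\ge ch/(h+\sqrt\delta)$.

*Step 3: time stepping.* Put $\boldsymbol\xi^n=\mathbf u_h^n-t_n\mathbf U_h$. The first equation of (2.2) becomes
$$2\mu\,a(\boldsymbol\xi^n,\mathbf v)=\alpha(p_h^{\circ,n},B\mathbf v).\tag{6.3}$$
Let $X_n^2=2\mu\|\boldsymbol\xi^n\|_a^2+c_0\|p_h^{\circ,n}\|^2$. Test (6.3) with $\boldsymbol\xi^n-\boldsymbol\xi^{n-1}$, and the second equation of (2.2) with $p_h^n$. Dropping the nonnegative diffusion term, we find
$$X_n(X_n-X_{n-1})\le-\alpha\Delta t\,(B\mathbf U_h,p_h^{\circ,n})\le\alpha c_0^{-1/2}\Delta t\,\|B\mathbf U_h\|\,X_n.$$
Thus $X_n\le\alpha c_0^{-1/2}t_n\|B\mathbf U_h\|$, and $\|B\mathbf U_h\|^2\le\epsilon E_h^2$. Using (6.3) once more, with $\mathbf v=\mathbf U_h$, we obtain
$$
\|\boldsymbol\xi^n\|_a^2\le\frac{\alpha^2}{c_0\lambda}\,t_n^2E_h^2,\qquad|a(\boldsymbol\xi^n,\mathbf U_h)|\le\frac{\alpha^2}{c_0\lambda}\,t_nE_h^2 .
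$$
By orthogonality, $\|\mathbf u(t_n)-\mathbf u_h^n\|_a^2=t_n^2E_h^2+\|\boldsymbol\xi^n\|_a^2$. With Steps 1 and 2, this proves the two-sided estimate. Finally, since $B\mathbf U=0$,
$$
\big(\varepsilon(\mathbf u(t_n)-\mathbf u_h^n),\varepsilon(\mathbf U)\big)=a(\mathbf u(t_n)-\mathbf u_h^n,\mathbf U)=t_nE_h^2-a(\boldsymbol\xi^n,\mathbf U_h)\ge\tfrac12t_nE_h^2 .
$$
The Cauchy–Schwarz inequality gives the remaining estimate. ∎

The upper bound in this proof does not use the smallness of $h+\sqrt\delta$. For $k=h$ it gives an error $O(h)$ uniformly for $\lambda\ge2\alpha^2/c_0$. For large $\lambda$, refining this grid in the $x_3$ direction alone, down to $k=h^2$, therefore destroys convergence.

### 6.2 Extruded meshes of a cylinder

The instability does not depend on the structure of the Kuhn grid.

**Proposition 6.2.** *Consider an extruded mesh of $\omega\times(0,1)$ with layers of thickness $k$.*

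*(a) Suppose that $\mathcal T_\omega$ has at least four boundary nodes and that all altitudes of its triangles are at least $H$. In the pure DBC scenario, $\beta_h\le Ck/H$.*

*(b) Let both ends be clamped, while the lateral boundary is clamped, free, or partly each. Let $H\le k$. Suppose that $\omega$ contains a disc of radius $2\sqrt{Hk}$ and that the triangles meeting it have diameter at most $H$. Then $\beta_h\le C\sqrt{H/k}$, where $C$ depends only on $\omega$ and on the smallest angle of these triangles.*

*Proof.* (a) Let $\mathcal T_\omega$ have $N_I$ interior and $N_B$ boundary nodes. By Euler's formula it has at least $2N_I+N_B-2\ge2N_I+2$ triangles. Hence there is a piecewise constant $g\ne0$ of mean zero that is orthogonal to the divergence of every piecewise linear field vanishing on $\partial\omega$. For an edge $e$ of $T$ we have $|e|^2/|T|\le4|T|/H^2$. So $\eta(g)\le C(k/H)\|g\|_\omega$. Lemma 3.2(a) and the inequality $\|\nabla\mathbf v\|\le\sqrt2\|\varepsilon(\mathbf v)\|$ on $H_0^1$ give the claim.

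(b) Put $r=\sqrt{Hk}$. Since $\beta_h\le\sqrt3$, we may assume that $H/r$ is small. Fix a nonzero smooth function $\psi$ supported in the unit disc, and let $\Psi(y)=r\psi((y-y_0)/r)$, where $y_0$ is the center of the given disc. Let $g$ be the elementwise mean of $\partial_1\Psi$.

Then $g$ has mean zero, vanishes on the triangles touching $\partial\omega$, and satisfies $\|g\|_\omega\ge cr$. Its jumps are at most $CH/r$ and occur in a region of area $O(r^2)$, so $\eta(g)\le CH$. For $w\in H^1(\omega)$ with elementwise mean $\bar w$,
$$
|(g,w)_\omega|=|-(\Psi,\partial_1w)_\omega+(\partial_1\Psi,\bar w-w)_\omega|\le C(r^2+rH)\|\nabla w\|_\omega .
$$
Thus $\|g\|_{-1}\le Cr^2$. Lemma 3.2(b) and Korn's inequality give $\beta_h\le C(H/r+r/k)=2C\sqrt{H/k}$. ∎

Part (b) covers a spinal cord segment that is clamped at its ends and meshed by extruding a fine cross-section mesh with long layers.

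It also covers the graded meshes used for edge singularities, as in [4]. There $k=h$, and the triangles at distance $d$ from the edge are shape-regular with diameter comparable to $h\,d^{1-\vartheta}$, where $0<\vartheta<1$. A disc as in (b) exists at a distance $d$ equal to a large multiple of $h^{2/(1+\vartheta)}$. Hence, with clamped ends and for small $h$,
$$\beta_h\le C\,h^{(1-\vartheta)/(1+\vartheta)},$$
with $C$ independent of $h$. The BR pair is thus unstable on these families for every grading exponent $\vartheta<1$.

## 7 Conclusions

We have determined the order of the Bernardi–Raugel inf-sup constant on all uniformly spaced Kuhn grids of the clamped cube. Within this class, quasi-uniformity is necessary as well as sufficient for uniform stability. The loss affects a positive fraction of the spectrum, so neither a traction boundary nor a bounded low-rank regularization removes it. Under the assumptions of Section 4, the worst-case iteration count has the order (4.5). On very flat grids the discretization also locks, which no choice of solver can repair.

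The iteration lower bound concerns the worst initial residual and is asymptotic in the mesh size at fixed aspect ratios. For unstructured extruded meshes we have proved only upper bounds on $\beta_h$. Our results do not exclude non-diagonal Schur complement approximations that are robust in the aspect ratios, and they do not address a thin boundary layer attached to an isotropic interior mesh.
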